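# Incompatible Failures in Functional Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The calculus *CRWLF* of López-Fraguas and Sánchez-Hernández proves that expressions of a lazy non-deterministic program have no value. We ask how much more can be proved by passing to an equivalent program or to a stronger calculus, for first-order programs without extra variables and without the primitive *fails*. In general there is no best choice. For a program of ten rules we give two failures, each provable in *CRWLF* from an equivalent program, such that no compositional calculus with the adequacy, monotonicity and consistency of *CRWLF* proves both, even if it is not computable. For computable sequences of expressions we classify the possible conflicts: the classes of r.e. sets of failures that can be proved together from some equivalent program are exactly the nonempty classes that are closed under r.e. subsets and have a $\Sigma^0_3$ index set. We also obtain trade-offs in the height of proofs that exceed any prescribed computable function.

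## 1 Introduction

The subject of this paper is the amount of negative information that can be proved about a functional logic program. In logic programming such information usually comes from finite failure (Apt and Bol 1994), which is complete for the completion of a definite program (Jaffar et al. 1983). Finite failure depends on how a predicate is written, but this never forces a choice. Two definitions of the same predicate can be conjoined, and the conjunction fails finitely whenever one of them does.

Functional logic programming adds lazy data structures and non-deterministic functions. Their meaning is given by the rewriting logic *CRWL* (González-Moreno et al. 1999). López-Fraguas and Sánchez-Hernández (2004), cited below as LS, extended it to a calculus *CRWLF* for failure. Its statements $e\lhd C$ say that the finite set $C$ is a *sufficient approximation set* (*SAS*) for $e$, and $e\lhd\{\mathsf F\}$ says that $e$ has no value. LS prove that the calculus agrees with *CRWL*, is monotonic, and gives mutually consistent *SAS*'s. They note that it must be incomplete, because failure is not computable.

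We exhibit a second obstacle: proving one true failure can exclude proving another. As in the comparison with *CRWL* made by LS, programs have no extra variables and do not use *fails*. We consider two ways of proving more. One is to replace the program by a *version*, that is, any program giving its ground expressions the same *CRWL* denotations. The other is to replace *CRWLF* by an *SAS-calculus*, that is, any compositional relation $\lhd$ with the three properties just mentioned. The results are these.

- There are two failures, each provable in a version, that no *SAS*-calculus proves together. Every finite pattern of such conflicts occurs (Theorem 1).
- For every computable $\tau$ there are two sequences of failures, both provable in one program, and each having proofs with a constant number of steps in a suitable version. In every version, for almost all $n$, one of the two $n$-th failures has no proof of height at most $\tau(n)$ (Theorem 2).
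- For a computable sequence of expressions, consider the r.e. sets of indices whose failures are all provable in a single version. These sets can form any nonempty class that is closed under r.e. subsets and has a $\Sigma^0_3$ index set, and no other class. In our examples, no r.e. *SAS*-calculus whose *SAS*'s admit common refinements does better (Theorem 3).

The work closest to LS includes a set-oriented reformulation (López-Fraguas and Sánchez-Hernández 2001), an implementation (Sánchez-Hernández 2006), and semantics for encapsulated search (Antoy and Hanus 2009; Christiansen et al. 2013). These papers study failure in a given program. Hanus (2026) gives a transformation of logic programs into functional logic programs that can make infinite search spaces finite. Work on least strictness (Chitil 2011) compares definitions that differ on partial arguments, whereas our versions agree on them. We know of no earlier bounds on *CRWLF*, beyond uncomputability, that hold for all equivalent programs. Our diagonal arguments adapt the cancellation method of Rabin (1960) and Blum (1967).

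Section 2 presents the basic example. Section 3 recalls the two calculi and defines versions and *SAS*-calculi, whose properties are established in Section 4. Section 5 treats finite conflicts and the height of proofs, and Section 6 contains the classification. Section 7 discusses the scope of the results.

## 2 The Interest of Changing the Program

We use the constructors $a,b,z,s$ and pairs, and write $\underline n$ for $s^n(z)$. The following *base rules* appear in all our examples:

```
isa(a) → a      alt(X,Y) → X      end(z)    → a           inf → s(inf)
isb(b) → a      alt(X,Y) → Y      end(s(X)) → end(X)
```

We abbreviate $\mathit{isb}(a)$ by $\mathit{none}$ and $\mathit{end}(\mathit{inf})$ by $\Omega$. The first fails at once and the second runs forever. The program $P_0$ has three more rules:

```
split(X)    → (isa(X), isb(X))
both((a,a)) → a
or((X,Z),Y) → a ⇐ alt(X,Y) ⋈ a
```

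Consider the contexts
$$A[X]=\mathit{both}(\mathit{split}(X)),\qquad B[X]=\mathit{isb}(\mathit{or}(\mathit{split}(a),X)).$$
Neither produces a result, whatever is put for $X$. Indeed, no value is both $a$ and $b$, and *or* never returns $b$. In the next two examples $\bot$ marks an unevaluated position and $\mathsf F$ a failed one. The proof rules are listed in Section 3.2.

**Example 1 (A failure gained).** Let $P_1$ result from $P_0$ by replacing the rule for *split* with

```
split(X) → (isa(X), none)
split(X) → (none, isb(X))
```

In both programs, the values of $\mathit{split}(t)$ for a data term $t$ are the approximations of $(a,\bot)$ if $t=a$, of $(\bot,a)$ if $t=b$, and of $(\bot,\bot)$ otherwise. So $P_1$ is a version of $P_0$. It derives
$$\mathit{split}(\bot)\lhd\{(\bot,\mathsf F),(\mathsf F,\bot)\}.$$
Both pairs clash with $(a,a)$. Hence $P_1$ derives $A[e]\lhd\{\mathsf F\}$ for every $e$, in a fixed number of steps, using only $e\lhd\{\bot\}$.

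**Example 2 (A failure lost).** The program $P_0$ derives $\mathit{split}(a)\lhd\{(a,\mathsf F)\}$. Since $\mathit{alt}(a,\bot)\lhd\{a,\bot\}$, it also derives $\mathit{or}((a,\mathsf F),\bot)\lhd\{a\}$. Hence it derives $B[e]\lhd\{\mathsf F\}$ for every $e$, again in a fixed number of steps. In $P_1$ the call $\mathit{split}(a)$ has the further alternative $(\mathsf F,\mathsf F)$, on which *or* has to examine $e$.

Theorem 1 will show that the gain of $A[\Omega]$ cannot be had without the loss of $B[\Omega]$.

## 3 The *CRWL* and *CRWLF* Frameworks

### 3.1 Technical Preliminaries

Signatures are finite sets of constructor and function symbols, taken from a fixed countable stock. Outside program rules, all expressions are ground. They may contain the special constants $\bot$ and $\mathsf F$. A *c-term* is an expression without function symbols, and it is *total* if it contains neither $\bot$ nor $\mathsf F$. A *context* $\mathcal K$ is an expression with exactly one hole.

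The order $\sqsubseteq$ is the least partial order that has $\bot$ as minimum and is compatible with all symbols. In particular $\mathsf F$ and the total c-terms are maximal. Two c-terms are *consistent* if they have a common upper bound. We write $\hat e$ for $e$ with every $\mathsf F$ replaced by $\bot$. This operation is monotonic.

A *program* is a finite set of rules $f(\bar p)\to r\Leftarrow\Gamma$, written without $\bot$, $\mathsf F$ or *fails*. Here $\bar p$ is a linear tuple of constructor patterns, and $\Gamma$ is a list of conditions $e\bowtie e'$ or $e\mathrel{<>}e'$. Every variable of a rule occurs in its head. Every function symbol has at least one rule, so that *SAS*'s are never empty. A program *extends* a set of rules if it contains them and has no other rules for the functions they define.

For $e$ without $\mathsf F$, the *CRWL* denotation $[\![e]\!]$, whose elements we call *values*, is defined inductively:

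- $\bot\in[\![e]\!]$.
- $c(\bar t)\in[\![c(\bar e)]\!]$ if $c$ is a constructor and $t_i\in[\![e_i]\!]$ for all $i$.
- $t\in[\![f(\bar e)]\!]$ if some instance $f(\bar u)\to r\Leftarrow\Gamma$ of a rule, by $\mathsf F$-free c-terms, satisfies $u_i\in[\![e_i]\!]$ for all $i$, the conditions $\Gamma$, and $t\in[\![r]\!]$.

The condition $e\bowtie e'$ holds if the two sides have a common total value. The condition $e\mathrel{<>}e'$ holds if they have values with different constructors at the same position.

Denotations are downward closed and monotonic in $e$. Moreover $[\![f(\bar e)]\!]$ is the union of the $[\![f(\bar t)]\!]$ with $t_i\in[\![e_i]\!]$. For general $e$ we write $[\![e]\!]$ for $[\![\hat e]\!]$. We say that $e$ *fails* if $[\![e]\!]=\{\bot\}$.

### 3.2 The Proof Calculus for *CRWLF*

We keep the numbering of LS. Their rule (2) concerns variables and their rules (13) and (14) concern *fails*, so these are omitted. Instances of program rules are now taken by arbitrary c-terms.

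- **(1)** $e\lhd\{\bot\}$.
- **(3)** From $e_i\lhd C_i$ for all $i$, infer $c(\bar e)\lhd\{c(\bar t):\bar t\in\prod C_i\}$, where $c$ is a constructor or $\mathsf F$.
- **(4)** From $e_i\lhd C_i$ for all $i$, and $f(\bar t)\lhd_R C_{R,\bar t}$ for all rules $R$ of $f$ and all $\bar t\in\prod C_i$, infer $f(\bar e)\lhd\bigcup C_{R,\bar t}$.
- **(5)** $f(\bar t)\lhd_R\{\bot\}$.
- **(6)** For an instance $f(\bar t)\to r\Leftarrow\Gamma$ of $R$, from $\Gamma$ and $r\lhd C$ infer $f(\bar t)\lhd_R C$.
- **(7)** For such an instance, from the complement of one condition in $\Gamma$ infer $f(\bar t)\lhd_R\{\mathsf F\}$.
- **(8)** $f(\bar t)\lhd_R\{\mathsf F\}$ if $\bar t$ *clashes* with the patterns of $R$: at some position a pattern has a constructor, and $\bar t$ has another constructor or $\mathsf F$.

The remaining rules have the premises $e\lhd C$ and $e'\lhd C'$.

- **(9)** Infer $e\bowtie e'$ if $C\cap C'$ contains a total c-term.
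- **(10)** Infer $e\mathrel{<>}e'$ if some pair in $C\times C'$ has different constructors at the same position.
- **(11)** Infer the complement of $e\bowtie e'$ if every pair in $C\times C'$ contains $\mathsf F$ or has different constructors at the same position.
- **(12)** Infer the complement of $e\mathrel{<>}e'$ if $C\times C'$ lies in the least symmetric relation that contains all $(\mathsf F,t)$ and is closed under constructors.

Rules (1) and (3) give $t\lhd\{t\}$ for every c-term $t$.

### 3.3 Versions and *SAS*-Calculi

**Definition 1.** A program $Q$ is a *version* of $P$ if its signature includes that of $P$, and every expression over the signature of $P$ has the same denotation in both programs.

For sets of c-terms, write $C\le D$ if every element of $C$ is below some element of $D$ and every element of $D$ is above some element of $C$. This is the Egli–Milner preorder (see Plotkin 1976).

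**Definition 2.** An *SAS-calculus* for $P$ is a relation $\lhd$ between expressions and finite nonempty sets of c-terms, over the signature of $P$, that has the following properties.

- **(S1)** If $e\lhd C$ and $t\in C$, then $\hat t\in[\![e]\!]$.
- **(S2)** If $t\in[\![e]\!]$, then $e\lhd C$ for some $C$ containing $t$.
- **(S3)** If $e\lhd C$ and $e\sqsubseteq e'$, then $e'\lhd C$.
- **(S4)** If $e\lhd C$ and $e\lhd C'$, then every element of $C$ is consistent with some element of $C'$.
- **(S5)** If $\mathcal K[e]\lhd C$, there is $D$ such that $e\lhd D$ and, for each $t\in D$, $\mathcal K[t]\lhd C_t$ for some $C_t\subseteq C$.

The calculus is *directed* if $e\lhd C$ and $e\lhd C'$ imply $e\lhd D$ for some $D\ge C,C'$. It *refutes* $e$ if $e\lhd\{\mathsf F\}$. A program refutes $e$ if *CRWLF* derives this statement from it.

Properties (S1) and (S2) are adequacy for *CRWL*, (S3) is monotonicity, and (S4) is consistency. Property (S5) is compositionality: a subexpression is used only through one of its *SAS*'s. It is the counterpart of the compositionality of *CRWL* denotations (López-Fraguas et al. 2014). The relation $\lhd$ need not be computable or given by rules.

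## 4 Properties of *SAS*-Calculi

We first check that bounds for *SAS*-calculi apply to all versions.

**Proposition 1.** *Derivability in CRWLF from a version of $P$, restricted to the expressions of $P$, is a directed r.e. SAS-calculus for $P$. In (S5), the statement $e\lhd D$ has a derivation no higher than the given one.*

*Proof.* Properties (S1) and (S2) are Proposition 4(a,b) of LS, (S3) is their Proposition 2(a), and (S4) is their Theorem 1. By (S1), the *SAS*'s use only constructors of $P$.

For (S5) we use induction on $\mathcal K$. If $\mathcal K$ is the hole, take $D=C$. If the derivation ends with (1), take $D=\{\bot\}$. Otherwise it ends with (3) or (4), and has a premise $\mathcal K'[e]\lhd C_i$ for the argument containing the hole. The induction hypothesis gives $D$ and, for $t\in D$, a statement $\mathcal K'[t]\lhd C_{i,t}$ with $C_{i,t}\subseteq C_i$. Apply the same rule with $C_{i,t}$ in place of $C_i$, dropping the premises that are no longer needed.

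For directedness we use two more results of LS. Derivable conditions and complements remain derivable when their sides increase in $\sqsubseteq$ (Proposition 2(b)). A condition and its complement are never both derivable (Corollary 1). We prove the following for finite families of derivations, by simultaneous induction on their greatest height.

*i)* If $e^j\lhd C^j$ and $e^j\sqsubseteq e$ for all $j$, then $e\lhd C$ for some $C$ with $C^j\le C$ for all $j$.

*ii)* The same holds for statements $f(\bar t^j)\lhd_R C^j$ with $\bar t^j\sqsubseteq\bar t$.

Since $\{\bot\}\le C$ for nonempty $C$, we may discard the derivations ending with (1) or (5). If none remains, we use that rule.

In *i)*, the remaining $e^j$ have the same root symbol as $e$. For each argument, the induction hypothesis gives $e_i\lhd C_i$ with $C_i^j\le C_i$ for all $j$. If the root is a constructor or $\mathsf F$, apply (3). Suppose it is a function $f$. For each $R$ and each $\bar t\in\prod C_i$, apply *ii)* to all the premises $f(\bar u)\lhd_R C^j_{R,\bar u}$ with $\bar u\sqsubseteq\bar t$, obtaining $C_{R,\bar t}$. For fixed $j$, every such $\bar t$ is above some $\bar u\in\prod C_i^j$, and every such $\bar u$ is below some $\bar t$. Hence $C^j\le\bigcup C_{R,\bar t}$, and (4) applies.

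In *ii)*, let $R$ be $f(\bar p)\to r\Leftarrow\Gamma$. If a derivation ends with (8), its clash persists in $\bar t$. If it ends with (6) or (7), with substitution $\theta^j$, then linearity gives $\bar t=\bar p\theta$ with $\theta^j\sqsubseteq\theta$ on the variables of $R$. Its conditions, or its complement, remain derivable under $\theta$. So if no derivation ends with (6), all $C^j$ equal $\{\mathsf F\}$ and $f(\bar t)\lhd_R\{\mathsf F\}$. If one ends with (6), then none ends with (8), because $\bar t$ matches, and none ends with (7), by Corollary 1 of LS. In that case apply *i)* to the bodies $r\theta^j\sqsubseteq r\theta$, and then (6). ∎

**Lemma 1.** *In any SAS-calculus for a program extending the base rules:*

*a) If $e\lhd C$, $e\sqsubseteq e'$ and $v\in[\![e']\!]$, then $v$ is consistent with an element of $C$. In particular, every expression above a refuted one fails.*

*b) If $\mathit{isb}(e)$ is refuted, $e\sqsubseteq e'$ and $a\in[\![e']\!]$, then $a\in[\![e]\!]$.*

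*c) If $\mathcal K[\mathit{inf}]$ is refuted, then so is $\mathcal K[s^n(\bot)]$ for some $n$.*

*d) If $e$ fails and $\mathcal K[e]$ is refuted, then $e$ or $\mathcal K[\bot]$ is refuted.*

*e) $\Omega$ fails and is not refuted.*

*Proof.* *a)* By (S3) we have $e'\lhd C$. By (S2), $v$ belongs to an *SAS* for $e'$. Apply (S4).

*b)* By (S5), $e\lhd D$ with $\mathit{isb}(t)$ refuted for all $t\in D$. Since $\mathit{isb}(b)$ does not fail, *a)* gives $\bot\notin D$. By *a)* again, some element of $D$ is consistent with $a$, so $a\in D$. Apply (S1).

*c)* Take $D$ from (S5), and let $m$ exceed the depth of its elements. Some element of $D$ is consistent with $s^m(\bot)\in[\![\mathit{inf}]\!]$. That element has the form $s^n(\bot)$.

*d)* By (S1), the set $D$ given by (S5) is contained in $\{\bot,\mathsf F\}$. So it equals $\{\mathsf F\}$ or contains $\bot$.

*e)* No value of *inf* is a numeral, so $\Omega$ fails. If it were refuted, so would be some $\mathit{end}(s^n(\bot))$, by *c)*. This contradicts *a)*, since $\mathit{end}(\underline n)$ has the value $a$. ∎

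We shall also need the usual simulation of register machines.

**Lemma 2.** *For every r.e. relation $\rho\subseteq\mathbb N^k$ one can program a function $g$ such that $a\in[\![g(\underline{n_1},\dots,\underline{n_k})]\!]$ iff $\rho(\bar n)$. If $\rho$ is decidable, one can also arrange that CRWLF derives, for each such call, an SAS contained in $\{a,b,\mathsf F\}$.*

*Proof.* Take a register machine accepting $\rho$, and halting everywhere if $\rho$ is decidable. Use one function per instruction, with the registers as arguments. An increment has one rule. A test with decrement has two, with patterns $z$ and $s(X)$. Accepting and rejecting instructions return $a$ and $b$. On numerals, exactly one rule matches, and any other rule contributes $\mathsf F$ by (8). Both claims follow by induction on runs and derivations. ∎

We write $[\rho(\bar X)]$ for the condition $g(\bar X)\bowtie a$. For decidable $\rho$ and numerals as arguments, (9) derives this condition when $\rho$ holds, and (11) derives its complement otherwise.

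For comparison with what follows, we verify that the folklore device of conjoining two definitions still works for predicates.

**Proposition 2.** *Suppose that every rule of $P$ has the body $\mathit{true}$. For any two versions of $P$ there is a version that refutes every expression of $P$ refuted by either.*

*Proof.* Rename the functions of the two versions apart, as $f^1$ and $f^2$. For each function $f$ of $P$ add
$$f(\bar X)\to\mathit{true}\Leftarrow f^1(\bar X)\bowtie\mathit{true},\ f^2(\bar X)\bowtie\mathit{true}.$$
The result is a version. We show by induction on $e$ that, if the first version derives $e\lhd C$, the new one derives an *SAS* each of whose elements is above an element of $C$. The second version is treated symmetrically.

Only rule (4) needs attention. By the induction hypothesis and (S3), each new tuple $\bar t$ of arguments satisfies $f^1(\bar t)\lhd C'$ for some $C'\subseteq C\subseteq\{\bot,\mathit{true},\mathsf F\}$. If $\bot\in C'$, use (5). If $C'=\{\mathsf F\}$, use (7). Otherwise $\mathit{true}\in C'$. Then (S1) and (S2) give both conditions, and (6) yields $\{\mathit{true}\}$. ∎

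## 5 Failures that Exclude Each Other

### 5.1 Finite Conflicts

**Theorem 1 (Incompatibility).**

*a) The program $P_0$ refutes $B[\Omega]$, and its version $P_1$ refutes $A[\Omega]$. No SAS-calculus for $P_0$ refutes both.*

*b) Let $I_1,\dots,I_m\subseteq\{1,\dots,n\}$, with $m\ge1$. There are a program and failing expressions $e_1,\dots,e_n$ with the following properties. For each $k$, some version refutes all $e_i$ with $i\in I_k$. For every SAS-calculus, the set of $i$ such that $e_i$ is refuted is contained in some $I_k$.*

Both parts rest on the next lemma.

**Lemma 3.** *No SAS-calculus for a program extending $P_0$ refutes both $A[\bot]$ and $B[\bot]$.*

*Proof.* Suppose one does. By (S5) there are sets $C$ and $D$ such that

- $\mathit{split}(\bot)\lhd C$, and $\mathit{both}(t)$ is refuted for all $t\in C$;
- $\mathit{split}(a)\lhd D$, and $\mathit{isb}(\mathit{or}(u,\bot))$ is refuted for all $u\in D$.

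By Lemma 1(a), some $t\in C$ is consistent with $(\bot,a)\in[\![\mathit{split}(b)]\!]$. By (S1), $\hat t\sqsubseteq(\bot,\bot)$. Thus $t$ is one of $\bot$, $(\bot,\bot)$ and $(\mathsf F,\bot)$. The first two are below $(a,a)$, on which *both* succeeds, so Lemma 1(a) excludes them. Hence $(\mathsf F,\bot)\in C$.

By (S3), $\mathit{split}(a)\lhd C$. By (S4), some $u\in D$ is below a c-term $(\mathsf F,w)$. By (S3), the expression $\mathit{isb}(\mathit{or}((\mathsf F,w),\bot))$ is refuted. But $a$ is a value of $\mathit{or}((\mathsf F,w),a)$ and not of $\mathit{or}((\mathsf F,w),\bot)$. This contradicts Lemma 1(b). ∎

*Proof of Theorem 1.* *a)* The refutations are those of Examples 1 and 2. By Lemma 1(d,e), a calculus refuting both expressions would refute $A[\bot]$ and $B[\bot]$.

*b)* Add to $P_0$ the $m$-ary rule $\mathit{all}(a,\dots,a)\to a$ and copies $\mathit{split}_1,\dots,\mathit{split}_m$ of *split*. Let $A_k$ and $B_k$ be $A[\Omega]$ and $B[\Omega]$ written with the $k$-th copy. Put $S_1=A_1$ and, for $k>1$,
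$$S_k=\mathit{alt}(B_1,\mathit{alt}(B_2,\dots,\mathit{alt}(B_{k-1},A_k)\dots)).$$
Let $e_i=\mathit{all}(d_1,\dots,d_m)$, where $d_k=S_k$ if $i\in I_k$ and $d_k=\Omega$ otherwise. All these expressions fail.

Rewrite only $\mathit{split}_k$ as in Example 1. The resulting version refutes $S_k$. By (8), it refutes every $e_i$ with $i\in I_k$.

Now fix an *SAS*-calculus. If it refutes $e_i$, it refutes some $d_k$, since otherwise repeated use of Lemma 1(d) would refute $\mathit{all}(\bot,\dots,\bot)$. By Lemma 1(e), this $d_k$ is $S_k$, so $i\in I_k$.

If the calculus refutes $S_k$, it refutes each of $B_1,\dots,B_{k-1},A_k$. Otherwise, by Lemma 1(d), one of them could be replaced by $\bot$, and then by $a$, giving a refuted expression with the value $a$. So refuting $S_l$ and $S_k$ with $l<k$ would refute both $A_l$ and $B_l$, which is impossible as in part *a)*. Hence at most one $S_k$ is refuted, and the claim follows. ∎

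### 5.2 The Height of Proofs

If $\Omega$ is replaced by terminating computations, both failures become provable. The conflict then appears in the cost of the proofs.

**Theorem 2 (Trade-off).** *For every total computable $\tau$ there are a program $P$, a version $P'$ and a function $h$ such that, with $A_n=A[h(\underline n)]$ and $B_n=B[h(\underline n)]$:*

*a) Each of $P$ and $P'$ refutes all $A_n$ and all $B_n$.*

*b) $P$ refutes $B_n$, and $P'$ refutes $A_n$, in a number of steps independent of $n$.*

*c) In every version of $P$, for all but finitely many $n$, at least one of $A_n$ and $B_n$ has no refutation of height at most $\tau(n)$.*

*Proof.* Enumerate all programs as $Q_0,Q_1,\dots$. Given a program, an expression $e$ and a bound, the derivations of statements $e\lhd C$ of height within the bound are finite in number and can be listed. This follows by induction on the bound, because rules have no extra variables.

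We define a decidable set $H$ in stages. At stage $n$, look for the least uncancelled $q\le n$ such that $Q_q$ derives some $h(\underline n)\lhd C$, with $\bot\notin C$, within height $\tau(n)$. If there is one, take the first such $C$, put $n$ in $H$ iff $a\notin C$, and cancel $q$. Otherwise leave $n$ out of $H$. Let $h$ be the function given by Lemma 2 for $H$. Add its rules to $P_0$ and $P_1$ to obtain $P$ and $P'$.

Part *b)* is Examples 1 and 2. For the rest of *a)*, use an *SAS* for $h(\underline n)$ contained in $\{a,b,\mathsf F\}$. In $P$, the function *split* sends these three terms to $(a,\mathsf F)$, $(\mathsf F,a)$ and $(\mathsf F,\mathsf F)$, which all clash with $(a,a)$. In $P'$ we have $\mathit{split}(a)\lhd\{(a,\mathsf F),(\mathsf F,\mathsf F)\}$, and each resulting condition of *or* is settled by (9) or (11). So the call to *or* has an *SAS* contained in $\{a,\mathsf F\}$, and $B_n$ is refuted.

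For *c)*, let $Q_q$ be a version. If it derives $h(\underline n)\lhd C$ with $\bot\notin C$, then $a\in C$ iff $n\in H$, by (S1) and Lemma 1(a). So $q$ is never cancelled. Take $n\ge q$ beyond all stages at which smaller indices are cancelled. Then every *SAS* for $h(\underline n)$ that $Q_q$ derives within height $\tau(n)$ contains $\bot$. If both $A_n$ and $B_n$ had refutations within that height, (S5) with the height bound of Proposition 1 would give refutations of $A[\bot]$ and $B[\bot]$. This contradicts Lemma 3. ∎

## 6 The Classification of Conflicts

**Definition 3.** Let $P$ be a program and $(e_i)_{i\in\mathbb N}$ a computable sequence of its expressions. Their *spectrum* is the class of r.e. sets $W$ such that some version of $P$ refutes $e_i$ for all $i\in W$.

We write $W_0,W_1,\dots$ for the standard enumeration of the r.e. sets.

**Theorem 3 (Classification).** *A class $\mathcal W$ of r.e. sets is a spectrum if and only if it is nonempty, it is closed under r.e. subsets, and $\{x:W_x\in\mathcal W\}$ is $\Sigma^0_3$.*

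*For each such class, the program and the sequence can be chosen so that all $e_i$ fail, and the set $\{i:e_i\lhd\{\mathsf F\}\}$ belongs to $\mathcal W$ for every directed r.e. SAS-calculus.*

The first two conditions are clearly necessary. For the third, note that membership in a denotation and derivability in *CRWLF* are uniformly r.e. So both "$Q$ is a version of $P$" and "$Q$ refutes $e_i$ for all $i\in W_x$" are $\Pi^0_2$. Quantifying over $Q$ gives $\Sigma^0_3$.

For the converse we build a program in which each number $n$ can forbid one finite set of failures. The prohibition affects only proofs that unfold *inf* at most $n$ times, and it can be withdrawn later.

### 6.1 The Program

The construction has two parameters: a computable sequence $J_0,J_1,\dots$ of finite sets, given by lists of their elements, and an r.e. set $O$. We call $n$ *active* if $J_n\ne\emptyset$ and $n\notin O$.

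We add constructors *out*, *in* and *last*. The *code* of a nonempty finite set $J$ with maximum $m$ is
$$\langle J\rangle=c_0(c_1(\dots c_{m-1}(\mathit{last}(a))\dots)),$$
where $c_j(\cdot)$ is $\mathit{in}(a,\cdot)$ if $j\in J$ and $\mathit{out}(\cdot)$ otherwise. For instance, $\langle\{0,2\}\rangle=\mathit{in}(a,\mathit{out}(\mathit{last}(a)))$. A code has one leaf $a$ for each $j\in J$, which we call its *mark $j$*. A *fragment* is a c-term strictly below a code.

The program $P$ consists of the base rules, the rules of Lemma 2 for the bracketed conditions, and the following. A bar separates alternative bodies.

```
full → last(a) | in(a,full) | out(full)
part → last(none) | in(none,full) | in(a,part) | out(part)

code(X)    → build(X,z)            ⇐ end(X) ⋈ a, [J_X ≠ ∅]
build(X,I) → out(build(X,s(I)))    ⇐ [I ∉ J_X]
build(X,I) → in(a,build(X,s(I)))   ⇐ [I ∈ J_X and I < max J_X]
build(X,I) → last(a)               ⇐ [I ∈ J_X and I = max J_X]
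spare(X)   → code(X)               ⇐ [X ∈ O]

deal(X) → (a,part)
deal(X) → (a,spare(X))
deal(X) → (none,code(X))

mark(z,in(M,L)) → M       mark(s(I),in(M,L)) → mark(I,L)
mark(z,last(M)) → M       mark(s(I),out(L))  → mark(I,L)

look(I,(Y,L)) → a ⇐ alt(Y,mark(I,L)) ⋈ a
```

The values of *full* are the codes and the fragments, and those of *part* are the fragments. For a c-term $x$, the call $\mathit{code}(x)$ fails unless $x=\underline n$ with $J_n\neq\emptyset$. In that case its values are the approximations of $\langle J_n\rangle$. Hence:

> $(\dagger)$ The values of $\mathit{deal}(x)$ include $\bot$ and all $(w,v)$ with $w\sqsubseteq a$ and $v$ a fragment. There are others only if $x=\underline n$ and $J_n\ne\emptyset$. These are $(\bot,\langle J_n\rangle)$ and, if $n\in O$, also $(a,\langle J_n\rangle)$.

Define
$$E_i[X]=\mathit{isb}(\mathit{look}(\underline i,\mathit{deal}(X))),\qquad e_i=E_i[\mathit{inf}].$$
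Every $e_i$ fails, because *look* never returns $b$.

### 6.2 What Cannot Be Proved

**Lemma 4.** *If $n$ is active, no directed SAS-calculus for $P$ refutes $E_j[s^n(\bot)]$ for all $j\in J_n$.*

*Proof.* Suppose one does, and write $J=J_n$. For each $j\in J$, (S5) gives $\mathit{deal}(s^n(\bot))\lhd D_j$ such that $\mathit{isb}(\mathit{look}(\underline j,u))$ is refuted for all $u\in D_j$. By directedness and (S3), a single set $D$ serves for all $j\in J$.

By (S3), $\mathit{deal}(\underline n)\lhd D$. By (S2), some *SAS* for $\mathit{deal}(\underline n)$ contains $(\bot,\langle J\rangle)$. Let $D'$ be an *SAS* for this call that is above both in $\le$. Then $D'$ contains a pair $u'=(w,\langle J\rangle)$, and $u\sqsubseteq u'$ for some $u\in D$. Since $n\notin O$, (S1) and $(\dagger)$ give $\hat w=\bot$. Therefore $\hat u\sqsubseteq(\bot,\langle J\rangle)$.

For each $j\in J$ we have $a\in[\![\mathit{look}(\underline j,u')]\!]$, and so $a\in[\![\mathit{look}(\underline j,u)]\!]$ by Lemma 1(b). Thus $\hat u$ is a pair. Its first component is $\bot$, so its second component contains mark $j$. The marks are all the leaves of $\langle J\rangle$, hence $\hat u=(\bot,\langle J\rangle)$. By (S1) this is a value of $\mathit{deal}(s^n(\bot))$, which contradicts $(\dagger)$. ∎

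### 6.3 What Can Be Proved

**Lemma 5.** *Let $V_0\subseteq V_1\subseteq\cdots$ be a computable sequence of finite sets such that $J_n\not\subseteq V_n$ for every active $n$. Then some version of $P$ refutes $e_i$ for all $i\in\bigcup V_n$.*

*Proof.* The version guesses a code without reading the argument of *deal*. It holds back one mark until the guess has been checked. Replace the third rule for *deal* by the following rules:

```
deal(X) → (none, go(X,full))
go(X,T) → hold(T,z,X,T)

hold(out(L), I,X,T) → out(hold(L,s(I),X,T))
hold(in(M,L),I,X,T) → in(M, hold(L,s(I),X,T))
hold(in(M,L),I,X,T) → in(late(I,z,X,T), L)
hold(last(M),I,X,T) → last(late(I,z,X,T))

late(I,N,s(X),T) → late(I,s(N),X,T)  ⇐ [I ∉ V_N]
late(I,N,z,T)    → a                 ⇐ code(N) ⋈ T
```

*The new program is a version.* For c-terms $x$ and $t$, the call $\mathit{late}(\underline j,z,x,t)$ has no values other than $\bot$ and $a$. It has the value $a$ exactly when, for some $n$,
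$$x=\underline n,\qquad J_n\ne\emptyset,\qquad t=\langle J_n\rangle,\qquad j\notin V_m\ \text{ for all }m<n.$$

A value $v$ of $\mathit{go}(x,\mathit{full})$ is a value of $\mathit{hold}(t,z,x,t)$ for some $t\in[\![\mathit{full}]\!]$. By the rules for *hold*, $v$ is below every code that is above $t$. If $v$ is not total, it is a fragment. If it is total, a call to *late* has returned $a$, so $x=\underline n$ and $v=t=\langle J_n\rangle$. Thus *deal* gains no value.

The only values in $(\dagger)$ not supplied by the first two rules for *deal* are the pairs $(\bot,\langle J_n\rangle)$ with $n$ active. To obtain one, choose $t=\langle J_n\rangle$ and hold back a mark $j\in J_n\setminus V_n$. So *deal* loses no value either. No other function of $P$ depends on *deal*.

*The new program refutes $e_i$.* Let $m$ be least with $i\in V_m$, and put $x=s^{m+1}(\bot)$. Then $\mathit{inf}\lhd\{x\}$. For every c-term $t$ we have
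$$\mathit{late}(\underline i,z,x,t)\lhd\{\mathsf F\}.\tag{$*$}$$
Indeed, consider the calls $\mathit{late}(\underline i,\underline p,s^{m+1-p}(\bot),t)$ for $p\le m$. Each clashes with the second rule. The first rule leads from $p$ to $p+1$ while $p<m$, and contributes $\mathsf F$ by (7) when $p=m$.

Next, $\mathit{full}\lhd\Phi_d$ for all $d$, where
$$\Phi_0=\{\bot\},\qquad\Phi_{d+1}=\{\mathit{last}(a)\}\cup\{\mathit{in}(a,r),\mathit{out}(r):r\in\Phi_d\}.$$
Call a c-term $v$ *$k$-decided* if $\mathit{mark}(\underline k,v)$ has a derivable *SAS* contained in $\{a,\mathsf F\}$. The four rules for *mark* show the following.

- $\mathsf F$ is $k$-decided for all $k$.
- $\mathit{out}(v)$ is $0$-decided. So are $\mathit{in}(w,v)$ and $\mathit{last}(w)$ when $w\in\{a,\mathsf F\}$.
- $\mathit{last}(w)$ is $(k+1)$-decided. So are $\mathit{in}(w,v)$ and $\mathit{out}(v)$ when $v$ is $k$-decided.

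In particular, all elements of $\Phi_{k+1}$ are $k$-decided.

We claim that, for $k\le i$, $r\in\Phi_{k+1}$ and any c-term $t$, the call $\mathit{hold}(r,\underline{i-k},x,t)$ has an *SAS* of $k$-decided terms. The root of $r$ is a constructor, so each rule for *hold* either matches or contributes $\mathsf F$. We argue by induction on $k$.

- For $k=0$, use $\{\bot\}$ for the recursive calls and $(*)$ for *late*. The matching rules contribute terms among $\mathit{out}(\bot)$, $\mathit{in}(a,\bot)$, $\mathit{in}(\mathsf F,\bot)$ and $\mathit{last}(\mathsf F)$. All are $0$-decided.
- For $k>0$, use the induction hypothesis for the recursive calls and $\{\bot\}$ for *late*. The contributions are $\mathit{last}(\bot)$, or $\mathit{in}(\bot,r')$ with $r'\in\Phi_k$, or $\mathit{out}(v)$ or $\mathit{in}(a,v)$ with $v$ a $(k-1)$-decided term. All are $k$-decided.

Take $k=i$ and use $\mathit{full}\lhd\Phi_{i+1}$. It follows that $\mathit{deal}(\mathit{inf})$ has an *SAS* consisting of $(a,\bot)$, from the first two rules, and pairs $(\mathsf F,v)$ with $v$ an $i$-decided term. On $(a,\bot)$, rule (9) derives the condition of $\mathit{look}(\underline i,\cdot)$. On $(\mathsf F,v)$, the left side of that condition has an *SAS* contained in $\{a,\mathsf F\}$, so (9) or (11) applies. Hence $\mathit{look}(\underline i,\mathit{deal}(\mathit{inf}))$ has an *SAS* contained in $\{a,\mathsf F\}$. Both terms clash with $b$, so $e_i\lhd\{\mathsf F\}$. ∎

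### 6.4 The Choice of Parameters

*Proof of Theorem 3.* It remains to realize a class $\mathcal W$ satisfying the three conditions. Choose a decidable $\rho$ such that
$$W_x\in\mathcal W\iff\exists y\,\forall n\,\exists w\ \rho(x,y,n,w).$$
If $k$ codes the pair $(x,y)$, put $U_k=W_x$. Say that $k$ *survives* $n$ if $\forall n'\le n\ \exists w\ \rho(x,y,n',w)$, and that $k$ is *good* if it survives every $n$. Then $\mathcal W=\{U_k:k\text{ good}\}$. The following relation, where $J$ ranges over finite sets, is r.e.:
$$\sigma(q,n,J)\iff\text{some }k\le q\text{ survives }n\text{ and satisfies }J\subseteq U_k.$$

Enumerate all r.e. sets of statements as $\lhd_0,\lhd_1,\dots$. Let $G_{q,n}$ be the set of $i\le n$ such that, for some $m\le n$, the statement $E_i[s^m(\bot)]\lhd\{\mathsf F\}$ enters $\lhd_q$ within $n$ steps. These sets increase with $n$, and we write $G_q$ for their union. They depend only on the syntax of the $E_i$, and not on the parameters we are about to define.

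Partition $\mathbb N$ computably into infinite sets $N_0,N_1,\dots$. For $n\in N_q$ define, by recursion on $n$:

- $J_n=G_{q,n}$ if, for every $n'<n$ in $N_q$ with $J_{n'}\ne\emptyset$, the triple $(q,n',J_{n'})$ enters $\sigma$ within $n$ steps. Otherwise $J_n=\emptyset$.
- $n\in O$ iff $\sigma(q,n,J_n)$.

The sequence $(J_n)$ is computable and $O$ is r.e. Each $N_q$ contains at most one active number, since all later $n\in N_q$ have $J_n=\emptyset$. Let $P$ be the program of Section 6.1 for these parameters.

*Every member of $\mathcal W$ is in the spectrum.* Let $k$ be good. If $n\in N_q$ is active and $q\ge k$, then $J_n\not\subseteq U_k$, for otherwise $k$ would witness $n\in O$. The sets $N_q$ with $q<k$ contain at most $k$ active numbers in all. Let $n_0$ bound them. Put $V_n=\emptyset$ for $n\le n_0$. For $n>n_0$, let $V_n$ be the part of $U_k$ enumerated within $n$ steps. Then $J_n\not\subseteq V_n$ for all active $n$. By Lemma 5, some version refutes $e_i$ for all $i\in U_k$.

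*No directed r.e. calculus goes beyond $\mathcal W$.* Let $\lhd_q$ be a directed *SAS*-calculus for $P$, and let $G$ be the r.e. set of $i$ such that it refutes $e_i$. By Lemma 1(c), $G\subseteq G_q$. We may assume $G_q\ne\emptyset$, since $\emptyset\in\mathcal W$.

For $n\in N_q$ and $j\in J_n$, the calculus refutes $E_j[s^n(\bot)]$, by the definition of $G_{q,n}$ and (S3). By Lemma 4, no $n\in N_q$ is active. So $\sigma(q,n,J_n)$ holds whenever $n\in N_q$ and $J_n\neq\emptyset$.

There are infinitely many such $n$. Otherwise their finitely many triples would all enter $\sigma$ within some number of steps, and every sufficiently large $n\in N_q$ would have $J_n=G_{q,n}\ne\emptyset$.

Hence a single $k\le q$ witnesses $\sigma(q,n,G_{q,n})$ for infinitely many $n$. This $k$ is good, and $G\subseteq G_q\subseteq U_k$. Since $\mathcal W$ is closed under r.e. subsets, $G\in\mathcal W$.

By Proposition 1, this applies to every version of $P$. So the spectrum is exactly $\mathcal W$. ∎

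**Corollary 1.**

*a) For each $m\ge1$ there are a program and an infinite sequence of failing expressions such that any $m$ of them are refuted in some version, while no directed r.e. SAS-calculus refutes $m+1$ of them.*

*b) There is a program for which the set of expressions refuted in some version is $\Sigma^0_3$-complete.*

*Proof.* For *a)*, take the class of sets with at most $m$ elements. For *b)*, take a $\Sigma^0_3$-complete set $S$ and the class $\{\emptyset\}\cup\{\{i\}:i\in S\}$. Then $e_i$ is refuted in some version iff $i\in S$. Membership in $\Sigma^0_3$ follows as in the necessity part of Theorem 3. ∎

Failure itself is a $\Pi^0_1$ property. So it is strictly harder to decide whether a failure can be made provable than to decide whether it holds.

## 7 Final Discussion and Future Work

For predicates, any two ways of improving finite failure by rewriting the program can be combined (Proposition 2). For general *CRWL* programs this is false. Theorem 3 shows that the sets of failures provable together obey no law beyond closure under subsets and arithmetical definability. Theorem 1 shows that the difficulty remains when computability is disregarded. In particular, no *SAS*-calculus extending *CRWLF* on $P_0$ can carry out the case analysis that refutes $A[\Omega]$.

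These are limits of the method of approximation sets. The failures in our examples are easy to establish in other ways. An analysis based on supersets of denotations, in the spirit of Bert and Echahed (1995), can observe that *or* and *look* never return $b$, but it gives up (S1). The union of the derivability relations of $P_0$ and $P_1$ is sound for failure and refutes both $A[\Omega]$ and $B[\Omega]$. It satisfies (S1), (S2), (S3) and (S5), which are preserved by unions, so it gives up exactly the consistency property (S4).

We have not treated programs with extra variables or versions that use *fails*. We also leave open which classes can be realized when the last assertion of Theorem 3 is required of all r.e. *SAS*-calculi, directed or not.
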